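# How Much of a Sequence Must an Attacker Write? A Horizon Analysis of Online Coin Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

How many players must cheat before a shared coin is lost? Suppose that $\ell$ players speak once each in a fixed order, that honest players announce fair bits, and that a coalition chosen in advance sees only what has already been said. We prove that the critical fraction is exactly one third. For an alphabet of size $q$ it is $(q-1)/(2q-1)$. Above this fraction, the output of every function can be forced except with exponentially small probability. Below it, a polynomial-time function takes both values with probability bounded away from zero. The published bounds for bits were $\Omega(\ell/\log \ell)$ and $\ell/2$ bad players. The attack turns on whether the outcome is already decided at one chosen position. The construction decomposes a selection process into martingale innovations and keeps their total small under attack.

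## 1 Introduction

In collective coin flipping, a group must produce a random bit although some of its members collude (Ben-Or and Linial, 1985). In the simplest sequential version, each player announces one symbol in a fixed order, and the coin is a function of the resulting sequence. Such sequences are studied as online bit-fixing and symbol-fixing sources. Chattopadhyay et al. (2024) asked for the exact tradeoff between the number of bad symbols and the error of the coin. We determine where that tradeoff ends: the largest bad fraction at which any nontrivial constant error is possible.

Is an honest majority enough? It is when the transcript may decide who speaks next (Boppana and Narayanan, 2000). We show that it is not when the order is fixed. Our starting point is Young's (2026) analysis of safety alignment. He follows the conditional expectation of a sequence-level score along the sequence and shows that a position matters only through its martingale innovation. In particular, nothing matters after the *horizon* at which the score is decided, so an attacker need only prefill the text up to that point. For coins, this suggests a dilemma. An early horizon lets an attacker prefill the beginning, and a late horizon lets an attacker dictate the end.

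We turn this dilemma into an exact threshold (Theorem 1). Prefilling requires control of only a $1-1/q$ fraction of the prefix, which gives the upper bound (Section 4). For the lower bound, we introduce tournaments that shrink a list of positions through small innovations (Section 5). A first tournament supplies its own randomness whenever the attacker cannot afford to prefill it (Section 6). A second tournament then names a constant number of delegates, who decide the coin (Sections 7 and 8).

## 2 Related Work

The problem lies between full-information coin flipping and randomness extraction.

If bad players see all honest bits before speaking, $O(\ell/\log\ell)$ of them control any function (Kahn et al., 1988). A sublinear number suffices over any alphabet (Chattopadhyay and Gurumukhani, 2026). If players can be corrupted during the run, about $\sqrt\ell$ suffice (Lichtenstein et al., 1989; Haitner and Karidi-Heller, 2020). For coalitions fixed in advance, Alon and Naor (1993) obtained linear resilience with an adaptive speaking order. Boppana and Narayanan (2000) reached every fraction below one half, which is optimal (Saks, 1989).

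Extraction from fixed-order sources was first studied by Aggarwal et al. (2020). The closest work to ours is that of Chattopadhyay et al. (2024). They obtain error $1/100$ against $\Omega(\ell/\log\ell)$ bad bits, and against $\Omega(\ell/\log^*\ell)$ bad symbols when each symbol has at least $\log\ell$ bits. Both papers show that a constant bad fraction causes constant bias. Neither determines when the coin can be forced.

Several of our tools are borrowed. Lemma 3 is a probabilistic form of the counting identity for order-shattered sets (Anstee et al., 2002; Felszeghy et al., 2006), and is related to random-turn games (Peres et al., 2007). Trees of elections appear in King et al. (2006), and committee selection by samplers in Russell and Zuckerman (2001). The lightest-bin rule is due to Feige (1999). We use it with Hamming balls as bins. The intersection condition of Section 7 is the $Q^2$ condition of Hirt and Maurer (2000).

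## 3 Setup

**Online Sources.** Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. An *online source* with bad set $S\subseteq\{1,\dots,\ell\}$ is a random sequence $y\in\Sigma^\ell$ such that, for each $t\notin S$, the symbol $y_t$ is uniform conditional on $y_{<t}$. The conditional laws at bad positions are arbitrary. Positions outside $S$ are *good*.

**Resilience.** A function $f:\Sigma^\ell\to\{0,1\}$ is *$(b,\gamma)$-resilient* if it takes each value with probability at least $\gamma$ under every online source with $|S|\le b$. Equivalently, it extracts one bit with error $1/2-\gamma$.

**Goal.** We seek the supremum of the fractions $b/\ell$ for which $\gamma>0$ can be independent of $\ell$. Write
$$\theta=1-\frac1q,\qquad \delta_q=\frac{\theta}{1+\theta}=\frac{q-1}{2q-1}.$$

**Theorem 1 (Exact Threshold).**

(i) For every $f:\Sigma^\ell\to\{0,1\}$ and $\varepsilon\in(0,1)$, there is an online source with
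$$|S|\le\delta_q\ell+1+\sqrt{\tfrac{\ell}{2}\ln\tfrac1\varepsilon}$$
under which one value of $f$ has probability at least $1-\varepsilon$.

(ii) For every $0\le\delta<\delta_q$, there are $\gamma>0$ and a polynomial-time computable family of functions that are $(\delta\ell,\gamma)$-resilient for all large $\ell$.

## 4 The Decision Horizon and the Prefilling Attack

We first measure the cost of steering a prefix into a given set.

**Definition 2 (Prefilling).** A set $S\subseteq\{1,\dots,k\}$ *prefills* $G\subseteq\Sigma^k$ if some rule for choosing each $y_t$, $t\in S$, from $y_{<t}$ ensures $y\in G$, whatever the other symbols are.

**Lemma 3 (Cost of Prefilling).** If $S$ contains each position independently with probability $\theta$, then
$$\Pr[S\text{ prefills }G]\ge |G|/q^k.$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. For $z\in\Sigma$, let $W_z$ be the event that $S\setminus\{1\}$ prefills $\{x:(z,x)\in G\}$. If $1\in S$, then $S$ prefills $G$ when some $W_z$ holds. If $1\notin S$, it does so when all of them hold. Pointwise,
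$$\sum_z\mathbf 1_{W_z}\le(q-1)\mathbf 1_{\bigcup_z W_z}+\mathbf 1_{\bigcap_z W_z}.$$
Hence
$$\Pr[S\text{ prefills }G]=\theta\Pr\Big[\bigcup_zW_z\Big]+\frac1q\Pr\Big[\bigcap_zW_z\Big]\ge\frac1q\sum_z\Pr[W_z]\ge\frac{|G|}{q^k}.\qquad\square$$

*Proof of Theorem 1(i).* Let $h_t(y_{\le t})=\mathbb E[f(y)\mid y_{\le t}]$ be the Doob martingale of $f$ under the uniform law. Put $k=\lceil\ell/(1+\theta)\rceil$ and $G=\{y_{\le k}:h_k=1\}$. Thus $G$ consists of the prefixes at which the outcome is already decided to be 1.

Suppose $|G|/q^k>\varepsilon$. By Hoeffding's inequality, the random set of Lemma 3 has more than $\theta k+\sqrt{(k/2)\ln(1/\varepsilon)}$ elements with probability at most $\varepsilon$. So some set of at most this size prefills $G$, and it forces $f=1$. Here $\theta k\le\delta_q\ell+1$.

Otherwise, let $S$ be the last $\ell-k\le\delta_q\ell$ positions. With probability at least $1-\varepsilon$, the honest prefix has $h_k<1$. It then has a continuation with $f=0$, which the attacker writes. $\square$

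## 5 Martingale Decomposition of a Tournament

We now turn to the construction. Its basic step reduces a long list to constant length while roughly preserving the average of a test that the construction does not know.

**Constants.** Fix $\delta<\delta_q$ and choose, in this order:

1. a number $\eta>0$ with $1/\eta$ an integer and
$$20\eta<\theta-(1+\theta)\delta;\tag{1}$$
2. a power of two $B\ge3/\eta$;
3. an integer $r\geq 1$ with $(B^{10}/\eta)\,e^{-2\eta^2r}\le\eta$;
4. an integer $j_0$, sufficiently large in terms of $q,\eta,B,r$.

All depths $j$ below are at least $j_0$. We freely use inequalities in $j$ that hold once $j$ is large in terms of $q,\eta,B,r$.

Let $m=B^{10d}$, where $d$ is the largest integer with $m\le\eta\ell$. We assume $\ell$ is large enough that $d>j_0$. Cut the sequence into $N=\lfloor\ell/m\rfloor$ *blocks* of length $m$ and ignore the remainder. Then $1/\eta\le N\le B^{10}/\eta$. If $|S|\le\delta\ell$, the bad fractions $\rho_1,\dots,\rho_N$ of the blocks have mean at most $\delta+\eta$.

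**Definition 4 (Nodes and Slots).** Number the positions of a block from 0. A *node* of depth $j$ is a pair $v=(j,p)$ with $0\le p<B^j$. With $w=m/B^j$, its *interval* and its *slot* are
$$I_v=[pw,(p+1)w),\qquad J_v=[(p+3)w,(p+3+B)w).$$
Its children are the $B$ nodes of depth $j+1$ whose intervals lie in $I_v$. Slot positions beyond the block are dummies, which hold the symbol 0 and count as bad.

The slot of a child ends by $(p+2+2/B)w$, so it precedes $J_v$. A block has at most $(B+2)m/B^{j_0}\le\eta m$ dummies. Slots of unrelated nodes may overlap, and we never assume that they are independent.

**Definition 5 (Tournament).** Let $K\ge2$ be a power of two and let $j_0<H\le5d$. A *$(K,H)$-tournament* has universe $U=\{0,\dots,K^H-1\}$. Its *cells* of depth $j$ are the $K^j$ equal consecutive intervals of $U$. Each node of depth $j\in[j_0,H]$ holds a *list* with one entry from each such cell.

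Nodes of depth $H$ are *leaves* and list all of $U$. At an *inner* node, of depth $j<H$, the entries of the children's lists are the *candidates*, counted with multiplicity. Each cell has $D=BK$ candidates. The node selects one per cell according to a *seed* of
$$L_j=\big\lfloor K^j\,2^{-j^{1/3}}\big\rfloor$$
bits, which is determined by the end of its slot. The entries of the lists at depth $j_0$ are the *finalists*.

**Definition 6 (Innovation).** A *test* is a function $\varphi:U\to[0,1]$, with mean $\bar\varphi$. Let $A_v(\varphi)$ be its average over the list of $v$, and $A_v^-(\varphi)$ its average over the candidates. The *innovation* at an inner node of depth $j$ is
$$\Delta_v(\varphi)=A_v(\varphi)-A_v^-(\varphi).$$
The node *keeps* $\varphi$ if $\Delta_v(\varphi)\ge-j^{-4}$.

If the selections were uniform, the averages of $A_v(\varphi)$ over successive depths would be the Doob martingale of the finalists' average. An attacker can lower that average only through the innovations. The next lemma, proved in Appendix A, shows that few seeds allow a large step.

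**Lemma 7 (Small Innovations).** There is a selection rule, computable in time polynomial in $K^j$, such that for any candidates and any test, at most $j^9$ seeds fail to keep the test.

We use this rule throughout. Some nodes will have no randomness at all, and we account for them as follows.

**Definition 8 (Weight).** Fix $S$ and a tolerance $\tau\in(0,1)$. An inner node is *overrun* if more than a $\tau$ fraction of its slot is bad. Leaves have weight $\lambda_v=1$. For an inner node of depth $j$, let $\lambda_v^-$ be the mean weight of its children, and set
$$\lambda_v=\begin{cases}0&\text{if $v$ is overrun or }\lambda_v^-<j^{-2},\\ \lambda_v^-&\text{otherwise.}\end{cases}$$
An inner node is *live* if $\lambda_v>0$. Weights depend on $S$ but not on $y$.

**Proposition 9 (Decomposition).** Let $v$ be an inner node of depth $j$. If every live node strictly below $v$ keeps $\varphi$, then
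$$A_v^-(\varphi)\ge\lambda_v^-\bar\varphi-j^{-3}.$$
If in addition $v$ keeps $\varphi$ or is not live, then $A_v(\varphi)\ge\lambda_v\bar\varphi-j^{-3}$.

*Proof.* We show $A_v(\varphi)\ge\lambda_v\bar\varphi-\sum_{i\ge j}i^{-4}$ by induction from the leaves, where $A_v(\varphi)=\bar\varphi$. It is trivial when $\lambda_v=0$. Averaging over the children gives $A_v^-(\varphi)\ge\lambda_v^-\bar\varphi-\sum_{i>j}i^{-4}$, and at a live node we add $\Delta_v(\varphi)\ge-j^{-4}$. Both claims follow from $\sum_{i\ge j}i^{-4}\le j^{-3}$. $\square$

**Lemma 10 (Surviving Weight).** In a block with bad fraction $\rho$, the mean weight at every depth is at least
$$1-\frac{\rho+3\eta}{\tau}-\eta.$$

*Proof.* We use the covering argument of Riesz's rising sun lemma. Let $O$ be the union of the intervals $I_v$ of the overrun nodes. If $x\in I_v$ and $v$ is overrun, the interval from $x$ to the end of $J_v$ has bad fraction at least $\tau B/(B+3)\ge\tau/(1+\eta)$. Take such an interval for the leftmost point of $O$, then for the leftmost point still uncovered, and so on. These intervals are disjoint and cover $O$. There are at most $(\rho+\eta)m$ bad positions, including dummies, so
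$$|O|\le(1+\eta)(\rho+\eta)m/\tau\le(\rho+3\eta)m/\tau.$$

By induction from the leaves, a node of depth $j$ satisfies
$$\lambda_v\ge1-\frac{|O\cap I_v|}{|I_v|}-\sum_{i\ge j}i^{-2}.$$
Indeed, the right side is negative if $v$ is overrun, and otherwise $\lambda_v\ge\lambda_v^--j^{-2}$. Now average over $v$ and use $\sum_{i\ge j_0}i^{-2}\le\eta$. $\square$

**Remark (Intuition).** The number of levels grows with $\ell$, so we cannot afford a loss proportional to $\rho$ at each level. Placing every slot just after its own interval lets the covering argument charge each bad position only once.

## 6 Short Seeds via Lightest Bins

Every block runs a *first tournament*, with $K=B^2$ and $H=5d$. Its universe is $\{0,\dots,m-1\}$.

A slot of depth $j$ has $m/B^{j-1}$ positions, which we number from 0. An element $u$ of the universe *points* to position $\lfloor u/B^{j-1}\rfloor$ of the slot. A uniform element points to a uniform position.

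**Lemma 11 (Spread).** In a first-tournament list of depth $j$ or $j+1$, at most a $B^{-j}$ fraction of the entries point to any one position of a slot of depth $j$.

*Proof.* The elements pointing to that position form an aligned interval of length $B^{j-1}$. This interval lies inside one cell or is a union of cells. So the fraction is at most $\max(B^{-2j},B^{j-1}/m)$, which is at most $B^{-j}$ because $j\le5d$. $\square$

**Definition 12 (Seeds of the First Tournament).** Let $v$ be an inner node of depth $j$, and put $c=\lceil\sqrt j\rceil$. The *pool* of an element consists of $c$ cyclically consecutive positions of $J_v$, starting where the element points. For $z\in\Sigma^c$, *bin* $z$ is the set of candidates whose pool holds a word within Hamming distance $(\theta-\eta)c$ of $z$. The seed encodes the membership of the smallest bin, with ties broken lexicographically.

The distance from a fixed word to a uniform $z$ is binomial with mean $\theta c$. By Hoeffding's inequality and averaging, the smallest bin contains at most an $e^{-2\eta^2c}$ fraction of the $DK^j$ candidates. Naming a candidate takes $O(j)$ bits, so such sets can be encoded injectively in $L_j$ bits.

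Call a pool *usable* if it has at most $(\theta-\eta)c$ bad positions. Call $v$ *ready* if at least a $j^{-3}$ fraction of its candidates have usable pools. Readiness is determined before $J_v$ begins.

**Lemma 13 (Unpredictable Seeds).** Condition on any history before $J_v$ for which $v$ is ready. Then every seed has probability at most $2^{-j^2}$.

*Proof.* Fix $z$ and a set $Y$ containing at most an $e^{-2\eta^2c}\le j^{-3}/2$ fraction of the candidates. At least a $j^{-3}/2$ fraction of the candidates lie outside $Y$ and have usable pools. By Lemma 11, these pools have at least $B^j/(2j^3)$ distinct starting points. We can therefore choose at least $B^j/(4cj^3)$ of them that are pairwise disjoint.

The good symbols of $J_v$ are independent and uniform. So each chosen pool, independently and with probability at least $q^{-c}$, agrees with $z$ at all its good positions. When this happens, its candidate lies in bin $z$ whatever the bad symbols are, and bin $z$ differs from $Y$. Summing over $z$, the probability that some bin equals $Y$ is at most
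$$q^c\exp\Big(-\frac{q^{-c}B^j}{4cj^3}\Big)\le2^{-j^2}.\qquad\square$$

**Proposition 14 (First Tournament).** Suppose a block has bad fraction $\rho\le\theta-7\eta$. For $j_0\le j<5d$, let $\Phi_j$ be a fixed family of at most $NB^j$ tests. With probability at least $3/4$, for every $j$ and every $\varphi\in\Phi_j$, some node $v$ of depth $j$ has
$$A_v(\varphi)\ge\eta\bar\varphi-j^{-3}.$$

*Proof.* Take $\tau=\theta-2\eta$. Since $\rho+3\eta\le\tau-2\eta$, Lemma 10 gives mean weight at least $\eta$ at every depth.

Let $\psi_v$ be the indicator that an element has a usable pool in $J_v$. If $v$ is live, a uniform pool has expected bad fraction at most $\theta-2\eta$. Markov's inequality then gives $\bar\psi_v\ge\eta$.

Assign to each inner node of depth $i$ the tests $\psi_v$ of its strict ancestors, together with all tests in $\Phi_{j_0},\dots,\Phi_i$. There are at most $i+2NB^i$ of these. Say that the node *fails* if it is live and ready but does not keep some assigned test. By Lemmas 7 and 13, the probability that any node fails is at most
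$$\sum_{i\ge j_0}B^i(i+2NB^i)\,i^9\,2^{-i^2}\le\frac14.$$

Assume that no node fails. We claim that every live node $v$ is ready, by induction from the leaves. The live nodes strictly below $v$ are ready, so they keep $\psi_v$. If $v$ has depth $j$, Proposition 9 gives
$$A_v^-(\psi_v)\ge\eta j^{-2}-j^{-3}\ge j^{-3},$$
which proves the claim. Thus all live nodes keep all their assigned tests. For $\varphi\in\Phi_j$, apply Proposition 9 and average over the nodes of depth $j$. $\square$

**Remark (Tightness).** The constant $\theta$ enters here as the relative radius below which Hamming balls are exponentially small. It is the same constant as the cost of prefilling in Lemma 3.

## 7 Quorum Analysis

The first tournament may lose about $\rho/\theta$ of its weight. The exact threshold needs a loss of about $\rho$. We achieve this by letting first tournaments choose the seed positions of later ones.

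**Definition 15 (Second Tournament).** Every block also runs a tournament with $K=B^{10r}$ and $H=d$. We identify its universe with $\{0,\dots,m-1\}^r$.

To form the seed of a node $v$ of depth $j$, go through all entries of all first-tournament lists of depth $j$ in all *earlier* blocks, in a fixed order. For each entry, record the symbol at the position of $J_v$ to which it points. This takes at most $NB^{3j}\lceil\log_2q\rceil\le L_j$ bits, which we pad with zeros.

Each second tournament has $F=B^{(10r+1)j_0}$ finalists, numbered by node and cell. A *label* is a tuple $(i,s,k,t)$ with $1\le i<k\le N$, $1\le s\le F$ and $1\le t\le r$. If finalist $s$ of block $i$ is $(u_1,\dots,u_r)$, the *delegate* of this label is position $u_t$ of block $k$. The number of labels is at most
$$M=(B^{10}/\eta)^2Fr,$$
which does not depend on $\ell$.

**Definition 16 (Quorum).** A set $Q$ of labels is a *quorum* if there are $\sigma_1,\dots,\sigma_N\in[0,1]$ and $a\in\{1,\dots,N\}$ such that:

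1. the mean of the $\sigma_i$ is at most $\delta+\eta$;
2. $\sigma_i\ge\theta-7\eta$ for all $i<a$;
3. for each $i>a$, at least $(1-\sigma_i-8\eta)F$ values of $s$ have the following property: for every $k>i$, the set $Q$ contains $(i,s,k,t)$ for at least $(1-\sigma_k-2\eta)r$ values of $t$.

A superset of a quorum is a quorum.

**Proposition 17 (Intersection).** Any two quorums share a label.

*Proof.* Suppose that $Q$ and $Q'$ are disjoint quorums, with witnesses $(\sigma,a)$ and $(\sigma',a')$, where $a\ge a'$. Call an index $i>a$ *sparse* if $\sigma_i+\sigma_i'<1-16\eta$.

Suppose $i<k$ are both sparse. Since $i$ is sparse, some $s$ has the property in condition 3 for both quorums. Since $k$ is sparse, some label $(i,s,k,t)$ then lies in both. So at most one index is sparse.

Put $x=(a-1)/N$. Conditions 1 and 2 give
$$\delta+8\eta\ge\theta x.\tag{2}$$
Summing $\sigma_i+\sigma_i'$ over all blocks gives
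$$2(\delta+\eta)\ge x(\theta-7\eta)+\Big(1-x-\frac2N\Big)(1-16\eta).$$
As $1/N\le\eta$, it follows that
$$2\delta+20\eta\ge1-(1-\theta)x.\tag{3}$$
Adding $1-\theta$ times (2) to $\theta$ times (3) eliminates $x$ and yields $(1+\theta)\delta+20\eta\ge\theta$. This contradicts (1). $\square$

**Definition 18 (The Coin).** Set $f(y)=1$ if the labels whose delegates hold the symbol 1 form a quorum, and $f(y)=0$ otherwise.

**Corollary 19 (A Quorum Decides).** If all delegates of some quorum hold $o\in\{0,1\}$, then $f(y)=o$.

*Proof.* For $o=1$, use closure under supersets. For $o=0$, use Proposition 17. $\square$

The function $f$ is computable in polynomial time. The numbers of nodes, list entries and bins are polynomial in $\ell$. The quorums form a table of constant size for each of the finitely many possible values of $N$.

## 8 Resilience via Trusted Delegates

It remains to show that, with constant probability, some quorum is unanimous for a prescribed outcome. Conditioning on the delegates' symbols could spoil later seeds, so the proof uses only delegates that avoid the relevant seed positions.

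*Proof of Theorem 1(ii).* Fix an online source with law $P$ and $|S|\le\delta\ell$, and fix $o\in\{0,1\}$. Let $a$ be the first block with $\rho_a\le\theta-7\eta$. It exists because $\delta+\eta\le\theta-7\eta$ by (1). In all second tournaments we use the tolerance $\tau=1-\eta$.

**Good seed positions.** Let $v$ be a live node of depth $j$ in the second tournament of a block after $a$. Consider the test on $\{0,\dots,m-1\}$ that indicates whether an element points to a good position of $J_v$. Its mean is at least $\eta$. There are at most $NB^j$ such tests at depth $j$, and they depend only on $S$.

Apply Proposition 14 to block $a$. With probability at least $3/4$, each of these tests has average at least $\eta^2/2$ on some list of the corresponding depth. Call this event $\mathcal A$. It depends only on the first $a$ blocks. On $\mathcal A$, Lemma 11 shows that for every such $v$, the lists of depth $j$ in block $a$ point to at least
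$$\eta^2B^j/2\ge j^2\tag{4}$$
distinct good positions of $J_v$.

**Sound tuples.** Let $R$ be the set of positions, in blocks after $a$, that second tournaments read on account of entries from block $a$. This set is determined by the first $a$ blocks. It has at most $\sum_{j<d}B^{4j}\le B^{4d}\le\eta m$ positions in each block.

Call $(u_1,\dots,u_r)$ *sound* if, for every $k>a$, at least $(1-\rho_k-2\eta)r$ of its coordinates name positions of block $k$ outside $S\cup R$. Let $\varphi$ be the indicator of soundness. By Hoeffding's inequality,
$$\bar\varphi\ge1-Ne^{-2\eta^2r}\ge1-\eta.$$

**Change of measure.** Call a label $(i,s,k,t)$ *trusted* if $i>a$, finalist $s$ of block $i$ is sound, and the delegate lies outside $S\cup R$. Both the delegate and whether the label is trusted are determined before block $k$ begins.

Let $P^o$ generate $y$ from left to right with the conditional laws of $P$, except that it writes $o$ at each delegate of a trusted label. Along any sequence, at most $M$ uniform steps are replaced. Therefore
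$$P(y)\ge q^{-M}P^o(y)\quad\text{for all }y.\tag{5}$$
The two laws agree on the first $a$ blocks. Under $P^o$, each symbol in $R\setminus S$ is still uniform given its past.

**Sound finalists.** Work under $P^o$, and condition on a value of the first $a$ blocks in $\mathcal A$. This fixes $R$ and $\varphi$. Consider a live node of depth $j$ in a later second tournament. Given the history before its slot, its candidates are fixed, and by (4) each seed has probability at most $q^{-j^2}$. By Lemma 7, all these nodes keep $\varphi$ except with probability at most
$$N\sum_{j\ge j_0}B^j\,j^9\,2^{-j^2}\le\frac14.$$

Suppose they all do. By Lemma 10, the mean weight at depth $j_0$ in block $i>a$ is at least
$$1-\frac{\rho_i+3\eta}{1-\eta}-\eta\ge1-\rho_i-6\eta.$$
By Proposition 9, with $\bar\varphi\ge1-\eta$ and $j_0^{-3}\le\eta$, at least $(1-\rho_i-8\eta)F$ finalists of block $i$ are sound. Hence the trusted labels form a quorum, with witness $(\rho,a)$. Their delegates all hold $o$, so $f(y)=o$ by Corollary 19.

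We have shown that $P^o[f=o]\ge1/2$. By (5), $P[f=o]\ge q^{-M}/2$, and we take this as $\gamma$. $\square$

**Corollary 20 (Long Messages).** For symbols of $n$ bits with $n$ fixed, the threshold is $(2^n-1)/(2^{n+1}-1)$. If $n$ tends to infinity with $\ell$, however slowly, the threshold is $1/2$.

*Proof.* The first claim is Theorem 1 with $q=2^n$. For the second, given $\delta<1/2$, choose $n_0$ with $\delta<\delta_{2^{n_0}}$ and apply Theorem 1(ii) to the first $n_0$ bits of each symbol. The converse follows from Theorem 1(i), since $\delta_q<1/2$ for every $q$. $\square$

## 9 Discussion

### 9.1 Implications for Coin Flipping

For fair bits and a coalition fixed in advance, the speaking order determines the threshold. It is $0$ when the attacker may speak last, $1/2$ when the transcript chooses the next speaker, and $1/3$ when each player speaks once in a fixed order. Message length also matters: one, two and three bits give $1/3$, $3/7$ and $7/15$.

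### 9.2 Connection to Prefilling Attacks

Equality in (2) and (3), as $\eta\to0$, describes the two attackers of Section 4. One controls a $\theta$ fraction of a prefix, and the other controls the remaining suffix. Against the best function, no other placement of bad positions lowers the leading constant. An attacker who needs one particular outcome loses the choice between the two attacks. Appendix B shows that the threshold then rises to exactly $1-1/q$.

## 10 Conclusion

Coin flipping with one uniform $q$-ary symbol per player, in a fixed order, has resilience threshold $(q-1)/(2q-1)$. The upper bound comes from asking whether the outcome is decided by a single horizon. The matching construction keeps the innovations of a selection process summable and hands the final decision to a constant number of delegates.

## Limitations

We determine the fraction at which the coin is lost. We do not determine the optimal bias at each smaller fraction, or the behavior at $\delta_q$ itself.

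The constant $\gamma$ is extremely small, and the construction needs very large $\ell$. The degree of its polynomial running time depends on $q$ and $\delta$. It is not a practical protocol.

The attack relies on honest symbols being uniform. We do not settle the threshold when a protocol may prescribe biased symbols. For the same reason, our results make no quantitative claim about text from language models.

## Appendix A: Proof of Lemma 7

We use small-bias sets (Naor and Naor, 1993; Alon et al., 1992). There is an absolute constant $C$ with the following property. For every $n$ and $\epsilon\in(0,1/2)$, one can construct, in time polynomial in $n/\epsilon$, a multiset $X\subseteq\mathbb F_2^n$ of size at most $Cn/\epsilon^C$ such that
$$\big|\mathbb E_{x\in X}(-1)^{\langle u,x\rangle}\big|\le\epsilon\quad\text{for all }u\ne0.$$

**The rule.** Write $D=2^\kappa$, and number the candidates in each cell by $\mathbb F_2^\kappa$. Take $n=\kappa L_j$ and $\epsilon=j^{-9}$. By the choice of $L_j$, we have $|X|\le j^{-9}K^j$. Assign the elements of $X$ to the $K^j$ cells cyclically. In a cell assigned $(x^1,\dots,x^\kappa)$, the seed $g\in\mathbb F_2^{L_j}$ selects candidate $(\langle g,x^1\rangle,\dots,\langle g,x^\kappa\rangle)$.

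For $g\ne g'$, the fraction of $X$ on which the two selections agree is
$$\frac1D\sum_{\alpha\in\mathbb F_2^\kappa}\mathbb E_{x\in X}(-1)^{\sum_t\alpha_t\langle g+g',x^t\rangle}\le\frac1D+j^{-9}.$$
Allowing for an incomplete last cycle, they agree in at most a $1/D+2j^{-9}$ fraction of the cells.

**Counting bad seeds.** This is the usual argument for the Johnson bound. Consider real vectors indexed by the candidates, with the standard inner product divided by $K^j$. Let $e_g$ be the indicator vector of the candidates selected by $g$, minus the constant $1/D$. Then
$$\|e_g\|^2\le1,\qquad\langle e_g,e_{g'}\rangle\le2j^{-9}\quad(g\ne g').$$
Viewed as such a vector, the test satisfies $\|\varphi\|^2\le D$, and its innovation under seed $g$ is $\langle\varphi,e_g\rangle$.

Suppose that $T\ge1$ seeds have innovation below $-j^{-4}$. Cauchy–Schwarz, applied to the sum of their vectors, gives
$$T^2j^{-8}\le D\,(T+2T^2j^{-9}).$$
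For $j\ge3D$, this implies $T\le j^9$. $\square$

## Appendix B: The Threshold for a Prescribed Outcome

Kahn and Kalai (2013) constructed rare events in the binary cube that fewer than half of the coordinates cannot force, even when they see all the others. Against an online attacker, such events can have constant probability.

**Proposition 21 (One-Sided Threshold).** Every event of uniform probability at least a constant $\gamma>0$ can be forced with certainty using $\theta\ell+O(\sqrt\ell)$ bad positions. Conversely, for every $0\le\delta<\theta$ there is $\gamma>0$ such that, for all large $\ell$, some event of uniform probability at least $\gamma$ has probability at most $1/2$ under every online source with $|S|\le\delta\ell$.

*Proof.* The first claim follows from Lemma 3 and Hoeffding's inequality.

For the second, replace (1) by $20\eta<\theta-\delta$, which does not affect Sections 5 and 6, and run only the first tournaments. Let $G$ be the event that, for all $i<k$ and every finalist $u$ of block $i$, position $u$ of block $k$ holds the symbol 1. At most $N^2B^{3j_0}$ positions are constrained, each determined before it is written. So the uniform probability of $G$ is bounded below by a positive constant.

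Under attack, let $a$ be the first block with $\rho_a\le\theta-7\eta$. Some block $k>a$ has $\rho_k\le1-\eta$, since otherwise the mean bad fraction would be at least $\theta-8\eta>\delta+\eta$. Apply Proposition 14 at depth $j_0$ to the test that position $u$ of block $k$ is good. With probability at least $3/4$, some list of block $a$ names at least $\eta^2B^{2j_0}/2\ge2$ distinct good positions of block $k$. These all hold 1 with conditional probability at most $1/4$. Hence $\Pr[G]\le1/2$. $\square$
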